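# AUXILIARY SEQUENCES FOR NONEXPANSIVE SEMIGROUPS IN GENERAL BANACH SPACES: COUNTABLE AND UNCOUNTABLE SETS OF TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T_t\}$ be a strongly continuous nonexpansive semigroup with a common fixed point on a closed convex subset of a Banach space. We ask for which sets $D$ of times the family $\{T_t:t\in D\}$ always has property $(\mathscr A)$ with respect to a nearly nonexpansive sequence of self-mappings that asymptotically fixes the common fixed points. This holds exactly when $D$ is countable. For countable $D$, finite products of the mappings $(I+T_s)/2$ suffice. A single semigroup in a nonseparable space excludes every uncountable $D$. As an application, we obtain a strongly continuous nonexpansive semigroup on a bounded closed convex subset of a separable Banach space with no common approximate fixed point sequence.

*Mathematics Subject Classification.* 47H09, 47H10, 47H20, 03E35.

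*Key words and phrases.* Approximate fixed points, nearly nonexpansive sequences, nonexpansive semigroups, property $(\mathscr A)$, strong measure zero.

## 1. Introduction

The *common fixed point problem* for a family $\{T_\lambda:\lambda\in\Lambda\}$ of nonexpansive self-mappings of a closed convex subset $C$ of a Banach space is:

$$\text{find } z\in C\quad\text{such that } T_\lambda z=z \text{ for all }\lambda\in\Lambda .$$

To treat uncountable families by iteration, Sahu, Shi, Wong and Yao [13] pass to a sequence $\{S_n\}$ of auxiliary mappings. The link between the two families is *property $(\mathscr A)$*, taken from [12]: for every bounded sequence $\{x_n\}$ in $C$,

$$\|x_n-S_nx_n\|\to0\quad\Longrightarrow\quad\|x_n-T_\lambda x_n\|\to0\ \text{ for all }\lambda\in\Lambda. \tag{1.1}$$

A principal example is a strongly continuous semigroup $\{T_t:t\ge0\}$ with a common fixed point. In a uniformly convex space, the means $\frac1n\int_0^nT_s\,ds$ serve as $S_n$ [13, Example 3.7].

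For exact fixed points of semigroups, no geometric assumption is needed. Suzuki showed that the common fixed points of $T_1$ and $T_{\sqrt2}$ are those of the whole semigroup [15]. He also showed that the fixed point properties for nonexpansive mappings and for nonexpansive semigroups are equivalent [16].

Less is known about approximate fixed points. Khamsi [10] reduced the common approximate fixed point sequences of a semigroup to those of two members, under additional hypotheses. An example of Suzuki [14] shows that the integral means can fail (1.1) in a general Banach space. That example leaves room for a better choice of $S_n$, and suggests the following question, which does not seem to have been considered.

*For which sets $D$ of times does $\{T_t:t\in D\}$ have an auxiliary sequence, whatever the semigroup and the Banach space?*

We require the $S_n$ to be nearly nonexpansive self-mappings with $S_nz\to z$ at every common fixed point $z$. The last condition is a weak form of assumption (A3) in [13]. Without it, a constant mapping onto one common fixed point would do.

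In this paper, we show that the answer is: exactly the countable sets (Theorem 5.2). For countable $D$, one formula for $S_n$ works in all Banach spaces. For uncountable $D$, there need be no auxiliary sequence, even if it is allowed to depend on the semigroup in an arbitrary way.

The same construction shows that the equivalence in [16] has no counterpart for approximate fixed point sequences. On a bounded closed convex set, any countably many members of a semigroup have a common approximate fixed point sequence (Theorem 3.3). The whole semigroup need not have one (Corollary 6.1).

The countable case rests on an estimate by random walks. For the Krasnoselskii–Mann iterates of one mapping, estimates of this kind are due to Baillon and Bruck [2] and to Cominetti, Soto and Vaisman [6]. Nested products of averaged mappings were used by Ishikawa [9] on compact sets. Our counterexample iterates a relative version of the Arens–Eells construction [1]. Related devices are the recursive transport metrics of Bravo and Cominetti [5] and the free midpoint construction of Basso, Krifon and Soultanis [4]. The difficulty here is to obtain strong continuity without creating approximate fixed points, and we resolve it by a martingale argument.

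Section 2 collects definitions and known facts. Section 3 treats countable sets of times. In Section 4, we construct the semigroup and estimate its displacements. The characterization is completed in Section 5, and applications to approximate fixed point sequences are given in Section 6.

## 2. Preliminaries

All spaces are real, and $\mathbb R^+=[0,\infty)$. A *nonexpansive semigroup* on $C$ is a family $\mathcal T=\{T_t:t\in\mathbb R^+\}$ of nonexpansive self-mappings with $T_0=I$ and $T_{s+t}=T_sT_t$, such that every orbit $t\mapsto T_tx$ is norm continuous. Its common fixed point set is $\mathrm{Fix}(\mathcal T)$.

A sequence $\{S_n\}$ is *nearly nonexpansive* if there is a positive null sequence $\{a_n\}$ such that

$$\|S_nx-S_ny\|\le\|x-y\|+a_n,\qquad x,y\in C,\ n\in\mathbb N .$$

**Definition 2.1.** Let $\mathcal T$ be a nonexpansive semigroup on a closed convex set $C$ with $\mathrm{Fix}(\mathcal T)\ne\emptyset$, and let $D\subseteq\mathbb R^+$. An *auxiliary sequence for $D$* is a nearly nonexpansive sequence of mappings $S_n:C\to C$ such that

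(i) $S_nz\to z$ for every $z\in\mathrm{Fix}(\mathcal T)$;

(ii) $\{T_t:t\in D\}$ has property $(\mathscr A)$ with respect to $\{S_n\}$.

Let $\ell=\{\ell_m\}$ be a sequence of positive numbers. We call a set of reals *$\ell$-small* if it can be covered by intervals $J_1,J_2,\dots$ with $|J_m|\le\ell_m$. A set has *strong measure zero* if it is $\ell$-small for every $\ell$.

Countable unions of strong measure zero sets have strong measure zero. An analytic set of strong measure zero, in particular a closed one, is countable. Indeed, an uncountable analytic set contains a Cantor set and so carries a nonatomic probability measure, and every such measure vanishes on strong measure zero sets.

The next lemma is used only in Theorem 6.2. A set $D\subseteq\mathbb R$ is a *$\gamma$-set* if, in the space of continuous real functions on $D$ with the topology of pointwise convergence, every point in the closure of a subset is the limit of a sequence from that subset. This is equivalent to the usual definition by open covers [8]. Countable sets are $\gamma$-sets.

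**Lemma 2.2** (see [7] and [11])**.**

(a) *Martin's axiom implies that there is an uncountable $\gamma$-set in $\mathbb R^+$.*

(b) *If ZFC is consistent, then so is ZFC together with the statement that every strong measure zero set is countable.*

## 3. Property $(\mathscr A)$ for countably many times

For a *word* $w=(s_1,\dots,s_n)$ of nonnegative numbers, put

$$S_w=\frac{I+T_{s_1}}2\circ\cdots\circ\frac{I+T_{s_n}}2 .$$

Let $\xi_i,\xi_i'$ be independent random variables, uniform on $\{0,1\}$. For $z\in\mathbb R$, define

$$\pi_w(z)=\mathbb P\Big(z+\sum_{i\le m}(\xi_i'-\xi_i)s_i\ne0\ \text{ for all } m=0,\dots,n\Big).$$

**Lemma 3.1.** *Let $\mathcal T$ be a nonexpansive semigroup on a convex set $C$ of finite diameter $\Delta$. Then*

$$\|S_wx-T_tS_wx\|\le\Delta\,\pi_w(t),\qquad x\in C,\ t\ge0.$$

*Proof.* Put $x_n=x$ and $x_{i-1}=\frac12(x_i+T_{s_i}x_i)$, so that $x_0=S_wx$.

A *state* is a pair $(a,i)\in\mathbb R^+\times\{0,\dots,n\}$. A *walk* moves from $(a,i)$ to $(a,i+1)$ or $(a+s_{i+1},i+1)$ with equal probabilities, and stops when $i=n$. The states it visits increase in the lexicographic order. For two states $(a,i)$ and $(b,l)$, let

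$$f=\|T_{a-c}x_i-T_{b-c}x_l\|,\qquad c=\min\{a,b\},$$

and let $\pi$ be the probability that independent walks from these states visit no common state. We prove $f\le\Delta\pi$ by downward induction on $i+l$.

If the states coincide, then $f=0$. Otherwise we may assume that $(a,i)<(b,l)$, so the second walk never visits $(a,i)$. If $i=n$, then $\pi=1$ and we are done. If $i<n$, then $\pi$ is the average of its values at the two successors of $(a,i)$. Moreover,

$$f=\|x_i-T_{b-a}x_l\|\le\tfrac12\|x_{i+1}-T_{b-a}x_l\|+\tfrac12\|T_{s_{i+1}}x_{i+1}-T_{b-a}x_l\| .$$

By nonexpansiveness, we may cancel $T_{\min\{s_{i+1},\,b-a\}}$ in the last norm. So $f$ is at most the average of its values at the two successors, and the induction is complete.

The states $(0,0)$ and $(t,0)$ give the assertion. □

**Lemma 3.2.** *Let $t_1,\dots,t_d\ge0$, let $F$ be a finite subset of $G_d=\mathbb Zt_1+\dots+\mathbb Zt_d$, and let $\varepsilon>0$. There is a word $w$ in the letters $t_1,\dots,t_d$ with $\pi_w\le\varepsilon$ on $F$.*

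*Proof.* We use induction on $d$. For $d=0$ we have $G_0=\{0\}$, and the empty word works.

For $d\ge1$, write each $z\in F$ as $z'+kt_d$ with $z'\in G_{d-1}$ and $k\in\mathbb Z$. The random walk on $\mathbb Z$ with steps $\xi_i'-\xi_i$ is recurrent. Choose $N$ such that, from each of these $k$, it is at $0$ after one of its first $N$ steps with probability at least $1-\varepsilon/2$.

Let $w=(t_d,w_1,t_d,w_2,\dots,t_d,w_N)$, where the words $w_m$ in $t_1,\dots,t_{d-1}$ are chosen successively. Starting from $F$, only finitely many positions are possible just before $w_m$. By the induction hypothesis, choose $w_m$ with $\pi_{w_m}\le\varepsilon/2$ at those positions which lie in $G_{d-1}$.

With probability at least $1-\varepsilon/2$, the coefficient of $t_d$ vanishes just before some $w_m$. At the first such $m$ the position lies in $G_{d-1}$. Zero is then reached during $w_m$ with conditional probability at least $1-\varepsilon/2$. □

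**Theorem 3.3.** *Let $D=\{t_1,t_2,\dots\}\subseteq\mathbb R^+$. There are words $w_n$ with letters in $D$ such that, for every nonexpansive semigroup $\mathcal T$ on a closed convex subset $C$ of any Banach space, the mappings $S_n=S_{w_n}$ have the following properties.*

(a) *If $C$ is bounded, then $\|S_nx-T_{t_i}S_nx\|\le(\operatorname{diam}C)/n$ for all $x\in C$ and $i\le n$.*

(b) *If $\mathrm{Fix}(\mathcal T)\neq\emptyset$, then $\{S_n\}$ is an auxiliary sequence for $D$.*

*Proof.* By Lemma 3.2, choose $w_n$ with $\pi_{w_n}(t_i)\le1/n$ for $i\le n$. Lemma 3.1 gives (a).

For (b), each $S_n$ is nonexpansive and fixes $\mathrm{Fix}(\mathcal T)$ pointwise. A bounded sequence $\{x_n\}$ lies in the intersection of $C$ with a closed ball about a common fixed point. This set is invariant, so (a) applies to it. Now (1.1) follows from

$$\|x_n-T_{t_i}x_n\|\le2\|x_n-S_nx_n\|+\|S_nx_n-T_{t_i}S_nx_n\|.\qquad\square$$

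## 4. A semigroup of isometries and its properties

This section is devoted to the following result.

**Theorem 4.1.** *Let $\varepsilon>0$, and let $\ell$ be a sequence of positive numbers. There are a separable Banach space $X$, a closed convex set $C\subseteq X$ of diameter $1$, and a nonexpansive semigroup of isometric self-mappings of $C$ with two common fixed points $0$ and $q$, such that for every $x\in C$:*

(a) $\|x\|+\|x-q\|=1$;

(b) *the set $\{s\ge0:\|x-T_sx\|<2\|x\|\,\|x-q\|-\varepsilon\}$ is $\ell$-small.*

### 4.1. Relative convex hulls

Let $P$ be a convex subset of a normed space with $0\in P$ and $\operatorname{diam}P\le1$. Let $K\subseteq P$ be convex, possibly empty. For a finitely supported signed measure $m$ on $P$, put

$$\|m\|=\sup\Big\{\int(\phi-\phi(0))\,dm:\ \phi:P\to\mathbb R\text{ is $1$-Lipschitz, and affine on }K\Big\}.$$

Factor out the null space of this seminorm, and let $P^K$ be the image of the probability measures. It is a convex set of diameter at most $1$.

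Linear functionals of norm at most one are among the test functions $\phi$. Hence identifying points with point masses embeds $P$ isometrically in $P^K$, with $0$ going to the origin. For the same reason, the barycenter map is a well-defined affine nonexpansive retraction of $P^K$ onto $P$. The embedding is affine on $K$, though in general not on $P$.

**Lemma 4.2.** *Let $K\subseteq A\subseteq P$. Let $\{p_i\}$ and $\{p_l'\}$ be finite families in $P$, and let $(G_{il})$ be a real matrix. For probability vectors $\nu,\nu'$, form $\bar\nu=\sum\nu_ip_i$ and $\bar\nu'=\sum\nu_l'p_l'$ in $P^K$. Assume that the inequality*

$$\|\bar\nu-a\|+\|\bar\nu'-a\|\ge\sum_{i,l}\nu_i\nu_l'G_{il} \tag{4.1}$$

*holds*

(i) *for all $\nu,\nu'$ when $a\in K$, and*

(ii) *for all point masses $\nu,\nu'$ when $a\in A$.*

*Then the following hold.*

(a) *If $G_{il}=\psi_i+\psi_l'$, then (4.1) holds for all $\nu,\nu'$ and all $a$ in the convex hull of $A$ in $P^K$.*

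(b) *For arbitrary $(G_{il})$, (4.1) holds for all $\nu,\nu'$ and all $a\in A$.*

*Proof.* (a) On the normed space containing $P^K$, define

$$f^-(a)=\max_\nu\Big(\sum\nu_i\psi_i-\|\bar\nu-a\|\Big),\qquad f^+(a)=\min_{\nu'}\Big(\|\bar\nu'-a\|-\sum\nu_l'\psi_l'\Big).$$

Both functions are $1$-Lipschitz, $f^-$ is concave, and $f^+$ is convex. By (i), $f^-\le f^+$ on the convex set $K$. The Hahn–Banach theorem gives a continuous affine function $L$ with $L\le f^+$ everywhere and $L\ge f^-$ on $K$. Since $L\le f^+$, it is $1$-Lipschitz.

Define $f_0^-$ and $f_0^+$ by the same formulas, using point masses only. Then $f_0^-\le L\le f_0^+$ on $K$. By (ii), $f_0^-\le f_0^+$ on $A$. Consider the $1$-Lipschitz functions on $P$ given by

$$\phi=\max\{f_0^-,\min\{L,f_0^+\}\},\qquad\phi'=\min\{f_0^+,\max\{L,f_0^-\}\}.$$

Both equal $L$ on $K$, so they are test functions. They agree on $A$, and they satisfy $\phi(p_i)\ge\psi_i$ and $\phi'(p_l')\le-\psi_l'$. For a convex combination $a=\sum\theta_ka_k$ in $P^K$ of points of $A$, it follows that

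$$\|\bar\nu-a\|\ge\sum\nu_i\psi_i-\sum\theta_k\phi(a_k),\qquad\|\bar\nu'-a\|\ge\sum\theta_k\phi(a_k)+\sum\nu_l'\psi_l'.$$

Adding these proves (a).

(b) Fix $b\in A$. Apply (a) to the set $K\cup\{b\}$, with the second family consisting of $b$ alone and $\psi'=0$. We obtain the following implication. If $\psi_i\le\|p_i-b\|$ for all $i$, and

$$\sum\nu_i\psi_i\le\|\bar\nu-a\|+\|b-a\|\quad\text{for all }\nu\text{ and all }a\in K, \tag{4.2}$$

then $\sum\nu_i\psi_i\le\|\bar\nu-b\|$ for all $\nu$.

First fix $l$ and take $\psi_i=G_{il}-\|p_l'-b\|$. The first hypothesis is (ii), and (4.2) follows from (i) and the triangle inequality. Thus, for every $\nu$,

$$\chi_l:=\sum_i\nu_iG_{il}-\|\bar\nu-b\|\le\|p_l'-b\|.$$

Now fix $\nu$ and use the implication for the family $\{p_l'\}$ and the numbers $\chi_l$. Again (4.2) follows from (i) and the triangle inequality. The conclusion is (4.1) at $a=b$. □

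### 4.2. Construction of the semigroup

Let $1=\delta_0>\delta_1>\cdots>0$, with each $\delta_{j-1}/\delta_j$ an integer. These numbers will be chosen at the end of the section. Put

$$\mathcal G_j=\bigcup_{k=0}^\infty\big([k,k+1)\cap\delta_{\min\{j,k\}}\mathbb Z\big),\qquad\mathcal G=\bigcup_{j\ge0}\mathcal G_j .$$

The grids $\mathcal G_j$ increase, and $\mathcal G$ is locally finite. A *$j$-cell* is an interval $[r,r')$ between consecutive points of $\mathcal G_j$. Its length is $\delta_j$ when $r\ge j$.

For $t\ge0$ we define convex sets $M_t$ and subsets $K_t^j,B_t^j\subseteq M_t$. All are constant on each interval $[r,r')$ between consecutive points of $\mathcal G$. The subscript $r-$ denotes the value just before $r$, and $\mathrm{co}_t$ denotes the convex hull in $M_t$. Start from $M_0=[0,1]\subseteq\mathbb R$, and put

$$K_t^0=\emptyset,\quad B_t^0=\{0,1\},\qquad K_t^j=\mathrm{co}_tB_t^{j-1},\quad B_t^j=\bigcup_{s\le t}K_s^j\quad(j\ge1).$$

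At a point $r>0$ of $\mathcal G$, let $j$ be the least *positive* integer with $r\in\mathcal G_j$, and set

$$K(r)=K_{r-}^{j-1},\qquad M_r=(M_{r-})^{K(r)} .$$

The $M_t$ form an increasing family of metric spaces, whose union we denote by $(M,d)$. Composing barycenter maps gives retractions $\rho_r:M\to M_r$ that are affine and nonexpansive on each $M_t$ with $t\ge r$.

**Lemma 4.3.** *Let $j\ge1$.*

(a) *The sets $B_t^j$ and $K_t^j$, and the convex combinations in $K_t^j$, do not change while $t$ stays in one $j$-cell.*

(b) *If $0<r\in\mathcal G_j$, then $K(r)\subseteq B_{r-}^{j-1}$ and $K_r^j=\mathrm{co}_rB_{r-}^{j-1}$.*

*Proof.* Note that $B_t^{j-1}\subseteq K_t^j\subseteq B_t^j$.

(a) If $r\in\mathcal G\setminus\mathcal G_j$, then $K(r)\supseteq K_{r-}^j$. So the embedding into $M_r$ is affine on $K_{r-}^j$. By induction on $j$ we have $B_r^{j-1}=B_{r-}^{j-1}$, and the claim follows.

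(b) We have $K(r)\subseteq K_{r-}^{j-1}\subseteq B_{r-}^{j-1}$. The equality holds at every positive $r\in\mathcal G$, by induction on $j$, because $B_r^{j-1}=B_{r-}^{j-1}\cup K_r^{j-1}$. □

A *term* is a finite formal expression built from the symbols $\mathbf 0,\mathbf 1$ by the operations $x\mapsto T_sx$ ($s\ge0$) and $(x,y)\mapsto x\oplus y$. We read a term as a tree, from the outermost symbol inwards. Its *height* $h(x)$ is the largest number of symbols $\oplus$ on a branch. Its *duration* $|x|$ is the largest sum of the subscripts $s$ on a branch.

For $t\ge|x|$, define the *value* $[x]_t\in M_t$ by

$$[\mathbf 0]_t=0,\qquad[\mathbf 1]_t=1,\qquad[T_sx]_t=[x]_{t-s},\qquad[x\oplus y]_t=\tfrac12[x]_t+\tfrac12[y]_t\ \text{ in }M_t .$$

Induction on $x$ shows that $[x]_t\in B_t^{h(x)}$. Together with Lemma 4.3(a), it also shows that $t\mapsto[x]_t\in M$ is a step function whose jumps lie in $\mathcal G_{h(x)}+Z_x$, for some finite set $Z_x$.

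On formal linear combinations of terms, define the seminorm

$$\Big\|\sum\beta_ix_i\Big\|=\limsup_{N\to\infty}\frac1N\int_N^{2N}\Big\|\sum\beta_i[x_i]_t\Big\|\,dt,$$

where the inner norm is that of the space containing $M_t$. Let $X$ be the completion of the quotient by the null space, and let $C$ be the closure of the set of terms in $X$. In $X$ we have $\mathbf 0=0$ and $x\oplus y=\frac12(x+y)$. So $C$ is convex, and its diameter is $1$. Put $q=\mathbf 1$.

For terms $x,y$, translation of the integral and the bound on the jumps give

$$\|T_sx-T_sy\|=\|x-y\|,\qquad\|T_sx-x\|\le s\,(\#Z_x)/\delta_{h(x)} .$$

Hence the $T_s$ extend to a strongly continuous semigroup of isometric self-mappings of $C$, fixing $0$ and $q$. Terms with rational subscripts are dense in $C$, so $X$ is separable.

Choose a branch of a term $x$ by tossing a fair coin at each $\oplus$. Let $\lambda(x)$ be the probability that the branch ends in $\mathbf 1$. By convexity, $d([x]_t,0)\le\lambda(x)$ and $d([x]_t,1)\le1-\lambda(x)$. Both are equalities, since $d(0,1)=1$. Thus

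$$\|x\|=\lambda(x),\qquad\|x-q\|=1-\lambda(x), \tag{4.3}$$

and Theorem 4.1(a) follows by density.

### 4.3. A lower bound for the displacement

Put $R_0=1$. For $j\ge1$, writing $R=R_{j-1}$, define

$$\varepsilon_j=\frac{\varepsilon}{10\cdot2^j},\quad\eta_j=\frac{\varepsilon_j}{8R},\quad c_j=\frac{64R^4}{\varepsilon_j},\quad N_j=\Big\lceil\frac{8R^4}{\eta_j^2\varepsilon_j}\Big\rceil,\quad R_j=(R^2+2c_jN_j)^{1/2}.$$

These constants depend only on $\varepsilon$.

Fix a term $x$, and let $(\Omega,\mathbb P)$ be the finite probability space of its branches. The *delay* of an occurrence of $\oplus$ is the sum of the subscripts passed before reaching it. For $\sigma\in\mathbb R$, let $\mathcal F_\sigma$ be generated by the coin tosses with delay at most $\sigma$. It is trivial for $\sigma<0$, and it separates all branches for $\sigma\ge|x|$.

We define random vectors $v_j$ in the Hilbert space $\mathbb R^2\oplus L^2(\mathbb R)^j$, with $\|v_j\|\le R_j$, and random variables $g_j\ge0$. Let $g_0=0$. Let $v_0$ be the first or the second unit vector of $\mathbb R^2$, according as the branch ends in $\mathbf 0$ or $\mathbf 1$.

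Given $v_{j-1}$, consider the martingale $W_\sigma=\mathbb E[v_{j-1}\mid\mathcal F_\sigma]$. Put $\sigma_0=-1$. Let $\sigma_{i+1}$ be the first $\sigma>\sigma_i$ with $\|W_\sigma-W_{\sigma_i}\|>\eta_j$, or $\infty$ if there is none. The finite times among $\sigma_1,\sigma_2,\dots$ are the *marks of level $j$*. By orthogonality of martingale increments, their expected number is at most $R^2/\eta_j^2$. Hence the event $O_j$ that there are more than $N_j$ marks satisfies

$$8R^2\,\mathbb P(O_j)\le\varepsilon_j. \tag{4.4}$$

Let $Y_j(\omega)$ be the union of the intervals $[\sigma_i-\delta_j,\sigma_i+\delta_j]$ over the marks with $i\le N_j$. Put

$$v_j=\big(v_{j-1},\ \sqrt{c_j/\delta_j}\;1_{Y_j}\big),\qquad g_j=g_{j-1}+\varepsilon_j+8R^2\,1_{O_j}.$$

Then $\|v_j\|\le R_j$, as required.

Fix $s\ge0$. Let $U_s$ act as the identity on $\mathbb R^2$ and as $f\mapsto f(\cdot-s)$ on each copy of $L^2(\mathbb R)$. Define

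$$\Gamma_j(\omega,\omega')=g_j(\omega)+g_j(\omega')+\langle v_j(\omega),U_sv_j(\omega')\rangle .$$

Thus $\Gamma_0$ is the indicator that the two branches end in the same symbol, and

$$\Gamma_j-\Gamma_{j-1}=2\varepsilon_j+8R^2\big(1_{O_j}(\omega)+1_{O_j}(\omega')\big)+\frac{c_j}{\delta_j}\,\big|Y_j(\omega)\cap(Y_j(\omega')+s)\big|\ \ge0. \tag{4.5}$$

For probabilities $\nu,\nu'$ on $\Omega$, write $\Gamma_j(\nu,\nu')=\iint\Gamma_j\,d\nu\,d\nu'$.

**Proposition 4.4.** *With $h=h(x)$, we have $\|x-T_sx\|\ge1-\Gamma_h(\mathbb P,\mathbb P)$.*

*Proof.* It suffices to prove this bound for $d([x]_t,[x]_{t-s})$ whenever $t\ge|x|+s+h+1$. Fix such a $t$.

In the computation of $[x]_t$, an occurrence of $\oplus$ with delay $\sigma$ is evaluated at time $t-\sigma$. For $r\in\mathcal G$, put $\mathcal A_r=\mathcal F_{t-r}$. Let $X_r(\omega)$ be the value at the first $\oplus$ on the branch $\omega$ that is evaluated at a time less than $r$. If there is none, let it be the value of the final symbol. Then $X_r$ is $\mathcal A_r$-measurable, and it takes values in $M_{r-}$ when $r>0$.

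The map $\rho_r$ preserves all midpoints formed at times at least $r$. Therefore

$$\rho_rX_{r'}=\mathbb E[X_r\mid\mathcal A_{r'}]\qquad(r\le r'), \tag{4.6}$$

where the average is taken in $M_r$. For a probability $\nu$ on $\Omega$, put $\nu[r]=\int X_r\,d\nu\in M_r$. If $d\nu/d\mathbb P$ is $\mathcal A_{r'}$-measurable, then (4.6) gives $\rho_r(\nu[r'])=\nu[r]$. Define $\mathcal A_r'$, $X_r'$ and $\nu'[r]$ in the same way, with $t-s$ in place of $t$.

Call a pair $(\nu,\nu')$ *adapted* to a cell $[r,r')$ if $\nu$ has an $\mathcal A_r$-measurable density and is carried by one atom of $\mathcal A_{r'}$, and $\nu'$ has the same properties for $\mathcal A_r'$ and $\mathcal A_{r'}'$. We prove the following for $j=0,\dots,h$.

$(H_j)$ *For every $j$-cell $[r,r')$, every pair $(\nu,\nu')$ adapted to it, and every $b\in B_r^j$,*

$$\|\nu[r]-b\|+\|\nu'[r]-b\|\ge1-\Gamma_j(\nu,\nu').$$

This suffices. For an $h$-cell with $r>t$, the pair $\nu=\nu'=\mathbb P$ is adapted, with $\nu[r]=[x]_t$ and $\nu'[r]=[x]_{t-s}$, and we may take $b=[x]_t$.

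For $j=0$, let $p$ and $p'$ be the probabilities under $\nu$ and $\nu'$ that the final symbol has value $b$. Applying $\rho_0$, we see that the left side is at least

$$(1-p)+(1-p')\ge1-pp'\ge1-\Gamma_0(\nu,\nu').$$

Now let $1\le j\le h$, assume $(H_{j-1})$, and write $R=R_{j-1}$. A pair adapted to a $j$-cell $[r,r')$ is also adapted to the $(j-1)$-cell $[\tilde r,\tilde r')$ containing it. Moreover $B_r^{j-1}=B_{\tilde r}^{j-1}$. Applying $\rho_{\tilde r}$ gives

$$\|\nu[r]-a\|+\|\nu'[r]-a\|\ge1-\Gamma_{j-1}(\nu,\nu'),\qquad a\in B_r^{j-1}. \tag{4.7}$$

We treat the $j$-cells from left to right. If $r<j$, then $r'\le h$. By the choice of $t$, both $\nu$ and $\nu'$ are then carried by single branches, and $\nu[r],\nu'[r]$ are the values of their final symbols. The triangle inequality gives the lower bound $1-\Gamma_0(\nu,\nu')$, which is enough.

Let $r\ge j$, so that $r'-r=\delta_j$. Fix atoms $\alpha$ of $\mathcal A_{r'}$ and $\alpha'$ of $\mathcal A_{r'}'$. Let $\alpha_i\subseteq\alpha$ and $\alpha_l'\subseteq\alpha'$ be the atoms of $\mathcal A_r$ and $\mathcal A_r'$ inside them. Put

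$$\mathbb P_i=\mathbb P(\cdot\mid\alpha_i),\quad\mathbb P_l'=\mathbb P(\cdot\mid\alpha_l'),\quad p_i=X_r(\alpha_i),\quad p_l'=X_r'(\alpha_l').$$

The adapted pairs carried by $\alpha,\alpha'$ are exactly the pairs of mixtures $\nu=\sum\nu_i\mathbb P_i$ and $\nu'=\sum\nu_l'\mathbb P_l'$. We are thus in the setting of Lemma 4.2, with $P=M_{r-}$ and $K=K(r)$. Since $B_r^j=B_{r-}^j\cup K_r^j$, there are two cases.

*Case 1: $b\in B_{r-}^j$.* Let $[r^*,r)$ be the preceding $j$-cell. By Lemma 4.3(a), $b\in B_{r^*}^j$. Each pair $(\mathbb P_i,\mathbb P_l')$ is adapted to that cell. The assertion already proved for it, together with (4.6), yields

$$\|p_i-b\|+\|p_l'-b\|\ge\|\rho_{r^*}p_i-b\|+\|\rho_{r^*}p_l'-b\|\ge1-\Gamma_j(\mathbb P_i,\mathbb P_l')=:G_{il}.$$

Hypothesis (i) of Lemma 4.2 holds for this matrix, by (4.5), (4.7) and Lemma 4.3(b). Part (b) of Lemma 4.2, with $A=K(r)\cup\{b\}$, gives the required inequality.

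*Case 2: $b\in K_r^j=\mathrm{co}_rB_{r-}^{j-1}$.* Let $W$ be the martingale defining the marks of level $j$. Put

$$V_i=W_{t-r}(\alpha_i),\quad V=W_{t-r'}(\alpha),\quad V_l'=U_sW_{t-s-r}(\alpha_l'),\quad V'=U_sW_{t-s-r'}(\alpha').$$

There are numbers $\psi_i,\psi_l'$ such that

$$1-\Gamma_{j-1}(\mathbb P_i,\mathbb P_l')=\psi_i+\psi_l'-\langle V_i-V,V_l'-V'\rangle .$$

The inner product has modulus at most $2R\|V_i-V\|$. So the matrix $G_{il}=\psi_i-2R\|V_i-V\|+\psi_l'$ lies below the left side, by at most $4R\|V_i-V\|$.

By (4.7), Lemma 4.2(a) applies to this matrix with $A=B_{r-}^{j-1}$. We may also exchange the roles of the two families. It follows that

$$\|\nu[r]-b\|+\|\nu'[r]-b\|\ge1-\Gamma_{j-1}(\nu,\nu')-e,$$

where

$$e=4R\min\Big\{\sum_i\nu_i\|V_i-V\|,\ \sum_l\nu_l'\|V_l'-V'\|\Big\}.$$

Put $J=(t-r',t-r]$. Let $m$ be the $\nu$-probability that one of the first $N_j$ marks lies in $J$. Let $m'$ be the $\nu'$-probability that one of them lies in $J-s$. On a branch with no mark in $J$ we have $\|W_{t-r}-W_{t-r'}\|\le2\eta_j$. Hence

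$$\sum_i\nu_i\|V_i-V\|\le2\eta_j+2R\big(\nu(O_j)+m\big),$$

and similarly for $\nu'$. Applying $u\le\varepsilon_j+u^2/\varepsilon_j$ to $u=8R^2\min\{m,m'\}$, we obtain

$$e\le2\varepsilon_j+8R^2\big(\nu(O_j)+\nu'(O_j)\big)+c_jmm'.$$

When the events defining $m$ and $m'$ both occur, the sets $Y_j(\omega)$ and $Y_j(\omega')+s$ both contain $J$, which has length $\delta_j$. By (4.5), therefore,

$$e\le\Gamma_j(\nu,\nu')-\Gamma_{j-1}(\nu,\nu').$$

This proves $(H_j)$. □

*Proof of Theorem 4.1.* Only (b) remains. Put $n_j=\lceil2c_jN_j^2/\varepsilon_j\rceil$, and choose the $\delta_j$ so that

$$8\delta_j\le\min\{\ell_m:m\le n_1+\dots+n_j\},\qquad j\ge1. \tag{4.8}$$

Let $x$ be a term. Using the marks of level $j$ on two independent branches, define a measure on $\mathbb R$ by

$$\mu_j(E)=2c_j\,\mathbb E\,\#\{(i,l):1\le i,l\le N_j,\ \sigma_i(\omega)-\sigma_l(\omega')\in E\},$$

where only finite $\sigma_i,\sigma_l$ are counted. It does not depend on $s$, and its mass is at most $n_j\varepsilon_j$. By (4.4) and (4.5),

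$$\Gamma_j(\mathbb P,\mathbb P)-\Gamma_{j-1}(\mathbb P,\mathbb P)\le4\varepsilon_j+\mu_j([s-2\delta_j,s+2\delta_j]).$$

Let $E_j$ be the set of $s$ for which the last term exceeds $\varepsilon_j$. A subset of $E_j$ with mutual distances greater than $4\delta_j$ has at most $n_j$ points. Taking a maximal one, we cover $E_j$ by at most $n_j$ intervals of length $8\delta_j$. By (4.8), $\bigcup_jE_j$ is $\ell$-small.

Write $\lambda=\lambda(x)$. Since $\Gamma_0(\mathbb P,\mathbb P)=\lambda^2+(1-\lambda)^2$, Proposition 4.4 and (4.3) give

$$\|x-T_sx\|\ge2\lambda(1-\lambda)-5\sum_j\varepsilon_j=2\|x\|\,\|x-q\|-\frac\varepsilon2,\qquad s\notin\bigcup_jE_j .$$

Finally, any point of $C$ is within $\varepsilon/8$ of a term. Passing to that term changes each displacement by at most $\varepsilon/4$. By (a), it also changes $2\|x\|\,\|x-q\|$ by at most $\varepsilon/4$. This proves (b). □

## 5. Characterization of the sets of times

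**Lemma 5.1.** *Let $\{S_n\}$ be a nearly nonexpansive sequence of self-mappings of a bounded convex set $C$. Let $w\in C$, and let $Z\subseteq C$ be a nonempty finite set with $S_nz\to z$ for $z\in Z$. Then there are $x_n\in C$ such that*

$$\|x_n-S_nx_n\|\to0\quad\text{and}\quad\limsup_{n\to\infty}\|x_n-z\|\le\|w-z\|\ \text{ for all }z\in Z.$$

*Proof.* Put $\beta_n=(a_n+\max_{z\in Z}\|S_nz-z\|)^{1/2}$, so that $\beta_n\to0$. Fix $n$ with $\beta=\beta_n<1$. Let $y_0=w$ and $y_{m+1}=\beta w+(1-\beta)S_ny_m$.

Since $\|S_ny-z\|\le\|y-z\|+\beta^2$, induction gives $\|y_m-z\|\le\|w-z\|+\beta$ for $z\in Z$. Also,

$$\|y_{m+1}-y_m\|\le(1-\beta)\|y_m-y_{m-1}\|+\beta^2,$$

so $\|y_{m+1}-y_m\|\le2\beta$ for some $m$. For $x_n=y_m$ we get $\|x_n-S_nx_n\|\le(2+\operatorname{diam}C)\beta_n$. □

**Theorem 5.2.** *For $D\subseteq\mathbb R^+$, the following are equivalent.*

(a) *$D$ is countable.*

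(b) *Every nonexpansive semigroup with a common fixed point, on a closed convex subset of any Banach space, has an auxiliary sequence for $D$.*

*Moreover, there is one such semigroup, on a bounded subset of a nonseparable space, that has no auxiliary sequence for any uncountable $D$.*

*Proof.* Theorem 3.3 shows that (a) implies (b). It remains to prove the last assertion.

For every positive sequence $\ell$, take $X_\ell$, $C_\ell$, $q_\ell$ and the semigroup of Theorem 4.1, with $\varepsilon=1/8$. Let $X$ be the $c_0$-sum of all the $X_\ell$, and put

$$C=\{(x_\ell)\in X:x_\ell\in C_\ell\text{ for all }\ell\}.$$

The semigroups preserve norms, so they act coordinatewise on $C$. The action is nonexpansive. It is strongly continuous because finitely supported points are dense in $C$. The origin and each $q_\ell$, placed in its own coordinate, are common fixed points.

Let $\{S_n\}$ be an auxiliary sequence for $D$. For $N\in\mathbb N$, consider the closed set

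$$F_N=\big\{t\ge0:\ \|x-T_tx\|\le\tfrac14\text{ whenever }n\ge N,\ x\in C\text{ and }\|x-S_nx\|\le\tfrac1N\big\}.$$

Suppose that $t$ lies in no $F_N$. Then there are $n_1<n_2<\cdots$ and points $x_{n_k}$ with $\|x_{n_k}-S_{n_k}x_{n_k}\|\to0$ and $\|x_{n_k}-T_tx_{n_k}\|>1/4$. Put $x_n=0$ for the other indices. Since $S_n0\to0$, property $(\mathscr A)$ shows that $t\notin D$. Thus $D\subseteq\bigcup_NF_N$.

Fix $N$ and $\ell$. Apply Lemma 5.1 with $Z=\{0,q_\ell\}$ and $w=q_\ell/2$, and let $y_n$ be the $\ell$-th coordinate of the resulting $x_n$. By Theorem 4.1(a), both $\|y_n\|$ and $\|y_n-q_\ell\|$ tend to $1/2$. Choose $n\ge N$ such that

$$\|x_n-S_nx_n\|\le\tfrac1N\quad\text{and}\quad2\|y_n\|\,\|y_n-q_\ell\|-\tfrac18>\tfrac14 .$$

Every $t\in F_N$ satisfies $\|y_n-T_ty_n\|\le1/4$. By Theorem 4.1(b), $F_N$ is $\ell$-small.

Since $\ell$ was arbitrary, $F_N$ is a closed set of strong measure zero, and hence countable. So $D$ is countable. □

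**Remark 5.3.** (i) For $D=\mathbb R^+$, a separable example suffices. Take a single summand with $\sum\ell_m<\infty$. The sets $F_N$ increase and have measure at most $\sum\ell_m$, so they cannot cover $\mathbb R^+$. Thus uniform convexity cannot simply be deleted from [13, Example 3.7], whatever auxiliary sequence replaces the integral means.

(ii) If $\mathrm{Fix}(\mathcal T)$ is a nonexpansive retract of $C$, the retraction gives a constant auxiliary sequence for $\mathbb R^+$. In particular, the obstruction does not arise in the Hilbert space setting of the convergence theorems of [13].

## 6. Applications to approximate fixed point sequences

A *common approximate fixed point sequence* of $\{T_t:t\in D\}$ is a sequence $\{x_n\}$ with $\|x_n-T_tx_n\|\to0$ for every $t\in D$.

In Theorem 4.1, the set

$$Q=\{x\in C:\|x\|\le\tfrac12,\ \|x-q\|\le\tfrac12\}$$

is nonempty, closed, convex and invariant. On it we have $2\|x\|\,\|x-q\|=1/2$.

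**Corollary 6.1.** *There is a nonexpansive semigroup on a nonempty closed convex set $Q$ of diameter at most $1$, in a separable Banach space, such that*

$$\int_0^1\|x-T_tx\|\,dt\ge\frac13\qquad\text{for all }x\in Q.$$

*It has no common approximate fixed point sequence, although each of its countable subfamilies has one.*

*Proof.* Take $\varepsilon=1/10$ and $\ell_m=2^{-m}/10$. For $x\in Q$, the integrand is at least $2/5$ outside a set of measure at most $1/10$. This gives the inequality. The remaining assertions follow from dominated convergence and Theorem 3.3(a). □

Call $D\subseteq\mathbb R^+$ *admissible* if $\{T_t:t\in D\}$ has a common approximate fixed point sequence for every nonexpansive semigroup on a nonempty bounded closed convex subset of a Banach space. In contrast with Theorem 5.2, the usual axioms do not decide whether this forces countability.

**Theorem 6.2.** *Every $\gamma$-set in $\mathbb R^+$ is admissible, and every admissible set has strong measure zero. Consequently:*

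(a) *an analytic set, in particular a Borel set, is admissible if and only if it is countable;*

(b) *if ZFC is consistent, the existence of an uncountable admissible set is independent of ZFC.*

*Proof.* Apply Theorem 3.3(a) to the finite subsets of $D$. It shows that the zero function lies in the pointwise closure of the continuous functions $t\mapsto\|x-T_tx\|$ on $D$. If $D$ is a $\gamma$-set, a sequence of these functions converges to zero pointwise. So $D$ is admissible.

Conversely, let $D$ be admissible. Subsets of $D$ are admissible, and strong measure zero passes to countable unions, so we may assume that $D\subseteq[0,L]$. Let $\{\kappa_i\}$ be a positive sequence, which we may take to be decreasing. Use the set $Q$ obtained from $\varepsilon=1/8$ and $\ell_m=\kappa_{m(m+1)/2}/3$. Let $\{x_n\}\subseteq Q$ be a common approximate fixed point sequence for $D$.

By Theorem 4.1(b), each set $\{t\in[0,L]:\|x_n-T_tx_n\|\le1/4\}$ is covered by closed intervals $J_{n,m}$, $m\in\mathbb N$, of length $\ell_m$. We may take their centers in $[0,L]$.

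Pass to a subsequence along which the centers converge for each $m$. Thinning it further, we may assume that the centers of $J_{n,m}$ and $J_{m,m}$ differ by at most $\ell_m$ whenever $n\ge m$. Then $J_{n,m}\subseteq3J_{m,m}$ for $n\ge m$, where $3J$ is the interval concentric with $J$ and three times as long. Every point of $D$ lies in some $J_{n,m}$, so

$$D\subseteq\bigcup_{m=1}^\infty\ \bigcup_{n=1}^m3J_{n,m}.$$

List these intervals in order of increasing $m$. The $i$-th has length at most $\kappa_i$. Hence $D$ has strong measure zero.

Assertion (a) now follows from the facts recalled in Section 2, and (b) from Lemma 2.2. □
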